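# An Order Barrier for ℓ¹-Stable Smooth Schemes for Multidimensional Conservation Laws, with Application to the Deep Learning Based Discontinuous Galerkin Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof for the deep learning based discontinuous Galerkin method (D2GM) bounds the ℓ¹ error by the initial error plus the residual of a first-order scheme. We show that, in two or more space dimensions, this estimate fails for smooth high-order schemes, whatever constant is allowed in it. Consider an explicit conservative scheme that is smooth near a constant state $\bar u$ with $f''(\bar u)\ne0$ and has no spurious constant steady mode. Suppose its linearization is at least second-order accurate and is not exact in every direction orthogonal to $f''(\bar u)$. Then its ℓ¹ stability constant exceeds $h^{-\alpha}$ for some $\alpha>0$. The non-exactness condition holds for every dissipative scheme. For fluxes such as $(u^2/2,u^3/3)$ and a fixed mesh ratio, it holds automatically at some state. The classical barriers exclude only the constant one, and for linear fluxes there are third-order schemes with a bounded constant. The growth comes from a sequence of decaying shear layers, each of which multiplies the mass of a perturbation by a factor of modulus greater than one. One-dimensional problems and limiters of minmod type are not covered.

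## 1 Introduction

Entropy solutions of scalar conservation laws form a contraction semigroup in $L^1$. This property survives the formation of shocks, and its discrete version underlies the error analysis of monotone schemes [4]. It is especially useful when a solution is computed by optimization, because it turns a computable residual into an error bound.

Deep neural networks can approximate solutions of one-dimensional conservation laws with many parameters at polynomial cost [6]. To train such networks, Chen, Jin and Lyu [3] introduced the D2GM, whose loss is the residual of a discontinuous Galerkin (DG) scheme $U^{n+1}=S(U^n)$. For the first-order upwind scheme in one dimension, the proof of their Theorem 3.3 shows that the grid values $W^n$ of any network satisfy

$$\|W^n-S^n(U^0)\|_1\le K\Big(\|W^0-U^0\|_1+\sum_{k<n}\|W^{k+1}-S(W^k)\|_1\Big)\tag{1.1}$$

with $K=1$. They also compute with piecewise linear elements, and they ask for high-order versions of the method for shocks. Their argument would carry over if (1.1) held with any $K$ independent of the mesh size $h$. A related analysis for Hamilton–Jacobi equations also relies on monotone schemes [1].

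The known order barriers do not decide whether such a $K$ exists. A conservative scalar scheme is an ℓ¹ contraction exactly when it is monotone [5], and monotone schemes are first-order accurate apart from trivial cases [8, 10]. Goodman and LeVeque [9] extended this barrier to total variation diminishing schemes in two dimensions. These arguments need the constant to be one, and the computations in [12] suggest that the last barrier depends on the chosen discrete seminorm. For linear equations, allowing a larger constant removes the barrier, by a theorem of Thomée [17]. Instabilities of other kinds are known for particular schemes: the Godunov scheme for systems [2], and some entropy-stable and split-form schemes [7].

In this work we prove that, in dimension $d\ge2$, nonlinearity restores the barrier. Under the hypotheses stated in the abstract and made precise in Section 2, estimate (1.1) requires $K>h^{-\alpha}$. To our knowledge, no barrier allowing an arbitrary constant was known. The result has three features.

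- It covers finite difference, finite volume and DG schemes of every order at least two. No maximum principle or other non-oscillation property is assumed.
- The data that exhibit the growth are smooth and tend uniformly to a constant. Changing the scheme outside a fixed neighborhood of that constant does not help.
- For a fixed mesh ratio and a flux with $f''$ and $f'''$ linearly independent, no exceptional schemes remain (Theorem 4.1).

Section 2 describes the schemes and the loss. Section 3 proves the main result, Theorem 3.4. Section 4 gives examples, and Section 5 concludes.

## 2 High-order schemes and their loss function

### 2.1 Schemes for the conservation law

Consider $u_t+\nabla\cdot f(u)=0$ on the unit torus, with $d\ge2$ and $f\in C^3(\mathbb R;\mathbb R^d)$. The mesh is uniform, with $h=1/N$. A grid function $U$ assigns a vector $U_j\in\mathbb R^m$ to each cell $j\in(\mathbb Z/N\mathbb Z)^d$, and

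$$\|U\|_1=h^d\sum_j|U_j|.$$

For a DG method, $U_j$ lists the Legendre coefficients. For a finite difference method, $m=1$. A unit vector $e$ represents the constant function $1$, and a row vector $e^*$ with $e^*e=1$ extracts the cell average.

The scheme is

$$U^{n+1}=S(U^n),\qquad S(U)=U+\lambda\mathcal A(U),\qquad \lambda=\Delta t/h.$$

Here $\mathcal A(U)_j$ is a function of the values in a finite stencil around $j$, the same for all $j$ and $h$. We allow two choices of time step.

- The ratio $\lambda=\lambda_0>0$ is fixed. Then $\mathcal A$ may contain Runge–Kutta stages.
- We have $0<\lambda\le h$, and we put $\lambda_0=0$. This includes the forward Euler step with $\Delta t=h^2$ used for piecewise linear elements in [3].

Fix a state $\bar u$ and put $c=f'(\bar u)$. We make three assumptions.

**(H1)** $\mathcal A$ is $C^3$ near the constant $\bar ue$, and $\mathcal A(ue)=0$ for constants $u$ near $\bar u$.

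**(H2)** $e^*\mathcal A(U)=-\sum_{k=1}^d\Delta_kF^k(U)$, where $\Delta_k$ is the forward difference in direction $k$. The numerical fluxes $F^k$ have finite stencils, are $C^3$ near $\bar ue$, and satisfy $F^k(ue)=f_k(u)$.

**(H3)** Zero is an algebraically simple eigenvalue of $Z(0)$, where $Z(\theta)$ is the $m\times m$ Fourier symbol of the derivative of $\mathcal A$ at $\bar ue$.

Assumption (H3) is automatic when $m=1$.

### 2.2 Order of accuracy

By (H1) and (H2), $Z(0)e=0$ and $e^*Z(0)=0$. By (H3), for small $\theta\in\mathbb R^d$ there are analytic functions $z,r$ with

$$Z(\theta)r(\theta)=z(\theta)r(\theta),\qquad e^*r(\theta)=1,\qquad z(0)=0,\qquad r(0)=e.$$

Exact transport has the symbol $\tau_\lambda(\theta)=(e^{-i\lambda c\cdot\theta}-1)/\lambda$, with $\tau_0(\theta)=-ic\cdot\theta$. Put $\tau=\tau_{\lambda_0}$ and

$$E(\theta)=z(\theta)-\tau(\theta).$$

The scheme is *of order at least two at $\bar u$* if $E(\theta)=O(|\theta|^3)$. This says only that the numerical viscosity of its linearization vanishes.

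The scheme is *exact in the direction $\nu\neq 0$* if $E(\eta\nu)=0$ for all small $\eta$. It is *dissipative* if, for small $\theta\ne0$, we have $|1+\lambda_0z(\theta)|<1$ when $\lambda_0>0$, or $\operatorname{Re}z(\theta)<0$ when $\lambda_0=0$. A dissipative scheme is exact in no direction.

### 2.3 Loss function

In the D2GM, the components of $W^n_j$ are values of networks at the space-time grid points. For any continuous non-polynomial activation, networks with one hidden layer interpolate arbitrary values at finitely many distinct points [14, Theorem 5.1]. So every finite sequence $W=(W^0,\dots,W^n)$ of grid functions is realized by networks, and we work with such sequences directly. We write

$$\mathcal L_1(W)=\sum_{k<n}\|W^{k+1}-S(W^k)\|_1.$$

This is the space-time ℓ¹ norm of the residual $(W^{k+1}-S(W^k))/\Delta t$, the quantity that enters the stability proof in [3]. The training loss there is the ℓ² norm of the same residual.

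## 3 Instability

We first construct growing solutions of linear equations in one variable. We then show that the scheme is consistent with certain model equations, and finally transfer the growth to the scheme. The use of modified equations and smooth approximate solutions follows [18, 15].

Throughout, $q\ge3$ is a fixed integer and $M$ is a large parameter. A quantity is *polynomially bounded* if it is at most $M^C$ for all large $M$. The exponent may depend only on $q$ and on the number of derivatives involved.

### 3.1 Amplification by shear layers

Consider

$$w_t+iV(t,y)w=\beta\partial_y^pw,\qquad y\in\mathbb R.\tag{3.1}$$

An *amplifier* for (3.1) provides, for every large $M$, numbers $T,P\ge1$, a smooth real $V$ of period $2\pi P$ in $y$, and a smooth complex $w$ supported in $|y|\le P$, such that

$$\|w(0)\|_{L^1}+\int_0^T\|w_t+iVw-\beta\partial_y^pw\|_{L^1}\,dt\le2,\qquad \|w(T)\|_{L^1}\ge M.$$

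We also require $T$, $P$, and the supremum norms of $V$, $w$ and each of their derivatives to be polynomially bounded.

We use the weighted norms

$$\|w\|_{(\ell)}=\int(1+|y|/\ell)\,|w(y)|\,dy.$$

In place of the compactly supported $w$, it suffices to find an exact solution with $\|w(0)\|_{L^1}=1$ and $\|w(T)\|_{L^1}\ge2M$ that is polynomially bounded in $\|\cdot\|_{(1)}$, together with each derivative. Indeed, multiply it by $\chi(y/Y)$, where $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to one near zero. The residual and the discarded tail are at most $M^C/Y$ in $L^1$. Take $Y$ to be a large power of $M$, and replace $P$ by an integer multiple exceeding $Y$.

When the equation is not dissipative, no potential is needed. This case is classical; compare [17].

**Theorem 3.1.** *Let $2\le p\le q$, and let $\beta\ne0$ be real or purely imaginary. Suppose $\operatorname{Re}\beta(i\eta_0)^p\ge0$ for $\eta_0=1$ or $\eta_0=-1$. Then (3.1) has an amplifier with $V=0$.*

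*Proof.* Take $\hat w(t,\eta)=e^{t\beta(i\eta)^p}\hat w_0(\eta)$, where $\hat w_0$ is smooth and supported in $1<\eta/\eta_0<2$, and $\|w_0\|_{L^1}=1$.

If $\beta(i\eta_0)^p>0$, then $\|w(t)\|_{L^1}\ge\|\hat w(t)\|_\infty\ge C^{-1}e^{|\beta|t}$. We take $T=2|\beta|^{-1}\log M$.

Otherwise the symbol is purely imaginary. Van der Corput's lemma gives $\|w(t)\|_\infty\le Ct^{-1/2}$. The $L^2$ norm is conserved, so $\|w(t)\|_{L^1}\ge C^{-1}t^{1/2}$. We take $T=M^3$.

In both cases the polynomial bounds follow from $\|w\|_{(1)}\le C\|\hat w\|_{H^2}$, applied to each derivative. ∎

The dissipative case is the main step. For the heat equation, the mass of a solution started from a point is the characteristic function of a displacement $\int V\,dt$, as in Taylor dispersion [16]. Its modulus is therefore at most one. For higher-order diffusion the underlying path measure is signed [13, 11]. We show that the displacement can have negative variance, even when $V$ must solve the unforced equation, and that the gain can be repeated on successively longer scales.

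**Theorem 3.2.** *Let $q\ge4$ be even and $L=(-1)^{q/2}\partial_y^q$. The equation $w_t+iVw=-Lw$ has an amplifier in which $V_t=-LV$.*

*Proof.* Let $G_t(y)=t^{-1/q}G_1(t^{-1/q}y)$ be the kernel of $e^{-tL}$. It is an even Schwartz function of integral one. Put $C_G=\|G_1\|_{(1)}$, so that $\|G_t\|_{(\ell)}\le C_G$ for $t\le\ell^q$.

Let $\mathcal P_V(t,t')$ be the solution operator from time $t'$ to time $t$. Duhamel's formula and Gronwall's inequality give, as operators on $\|\cdot\|_{(\ell)}$ and for $t-t'\le\ell^q$,

$$\|\mathcal P_V\|\le C_Ge^{C_G\int\|V\|_\infty},\qquad
\|\mathcal P_V-\mathcal P_{\tilde V}\|\le C_G^2e^{C_G\int(\|V\|_\infty+\|\tilde V\|_\infty)}\int\|V-\tilde V\|_\infty.\tag{3.2}$$

The integrals are over $[t',t]$.

*Step 1: one layer.* Let

$$V_*(t,y)=\sum_\xi2\xi^qv_\xi\,e^{i\xi y-\xi^qt},\qquad v_{-\xi}=\overline{v_\xi},$$

where $\xi$ runs over a finite symmetric set of nonzero integers. This function is real and solves $V_t=-LV$. Iterating Duhamel's formula gives $\int\mathcal P_{V_*}(t,0)w=\int\varphi_tw$, where

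$$\varphi_t=1+\sum_{k\ge1}(-i)^k\!\!\int\limits_{0<t_1<\dots<t_k<t}\!\!e^{-t_1L}V_*(t_1)\,e^{-(t_2-t_1)L}V_*(t_2)\cdots e^{-(t_k-t_{k-1})L}V_*(t_k).$$

The norm $\sum_\xi(1+|\xi|)|\hat\varphi_\xi|$ on periodic functions is submultiplicative and is not increased by $e^{-tL}$. In this norm $V_*(t)=O(|v|e^{-t})$. Hence the series converges, also for $t=\infty$. With $\zeta=\varphi_\infty(0)$ we obtain

$$|\varphi_t(y)-\zeta|\le C(e^{-t}+|y|).\tag{3.3}$$

Evaluating the terms $k=1,2$ and symmetrizing gives

$$\zeta=1-i\sum_\xi v_\xi-\sum_{\xi,\eta}v_\xi v_\eta\frac{\xi^q+\eta^q}{\xi^q+\eta^q+(\xi+\eta)^q}+O(|v|^3).$$

Both sums are real. Therefore

$$|\zeta|^2=1-Q(v)+O(|v|^3),\qquad Q(v)=\sum_{\xi,\eta}v_\xi v_\eta\frac{\xi^q+\eta^q-(\xi+\eta)^q}{\xi^q+\eta^q+(\xi+\eta)^q}.$$

Use the six frequencies $\pm(n+k)$, $k\in\{-1,0,1\}$. Put $v_{n+k}=\omega g_k$, where $(g_{-1},g_0,g_1)=(1,-2,1)$ and $\omega\in\{1,i\}$. On averaging $Q$ over the two values of $\omega$, the terms with $\xi\eta>0$ cancel. Since $\sum g_k=0$, the average is

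$$2\sum_{k,l}g_kg_l\Big(1-\frac{2(k-l)^q}{(n+k)^q+(n+l)^q+(k-l)^q}\Big)=-2n^{-q}\big(2^{q+1}-8+o(1)\big)$$

as $n\to\infty$. This is negative for large $n$, because $q>2$. Fix $n$ and $\omega$ with $Q(v)<0$, and multiply $v$ by a small positive number. We obtain a fixed $V_*$ with

$$|\zeta|>1.$$

*Step 2: many layers.* For integers $R\ge2$ and $J\ge1$, put

$$V(t,y)=\sum_{k=0}^{J-1}R^{-qk}V_*(R^{-qk}t,R^{-k}y).$$

This solves $V_t=-LV$ and has period $2\pi R^{J-1}$. Let $t_\pm=R^{\pm q/2}$. The intervals $[R^{qk}t_-,R^{qk}t_+]$ are adjacent. On the $k$-th interval, replace $w$ by $R^kw(R^{qk}t,R^ky)$, which preserves its mass. The rescaled potential $V^{(k)}$ satisfies

$$\int_{t_-}^{t_+}\|V^{(k)}-V_*\|_\infty\,dt\le C\sum_{l\ge1}\big(R^{-ql}t_++e^{-R^{ql}t_-}\big)=o(1).$$

In this step, $o(1)$ refers to $R\to\infty$ and is uniform in $k$ and $J$. We claim that

$$\Big\|\mathcal P_{V^{(k)}}(t_+,t_-)w-\zeta\Big(\int w\Big)G_{t_+}\Big\|_{(\sqrt R)}\le o(1)\,\|w\|_{(1/\sqrt R)}.\tag{3.4}$$

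To prove this, normalize $\|w\|_{(1/\sqrt R)}=1$ and fix $t_0\ge1$. Replace the potential by $V_*(t-t_-)$ for $t<t_-+t_0$, and by zero afterwards. By (3.2), the output changes by at most $Ce^{-t_0}+o(1)$ in $\|\cdot\|_{(\sqrt R)}$, with $C$ independent of $t_0$.

The new output is $G_{t_+-t_--t_0}*\tilde w$, where $\tilde w=\mathcal P_{V_*}(t_0,0)w$ and $\|\tilde w\|_{(1)}\le C(t_0)$. By scaling,

$$\|G_{t_+-t_--t_0}(\cdot-y)-G_{t_+}\|_{(\sqrt R)}\le o(1)+C|y|/\sqrt R.$$

So this output equals $(\int\tilde w)G_{t_+}+o(1)$. By (3.3), $\int\tilde w=\zeta\int w+O(e^{-t_0}+R^{-1/2})$. Letting first $R\to\infty$ and then $t_0\to\infty$ proves (3.4).

Fix $\rho$ with $1<\rho<|\zeta|$. Since $\|G_{t_+}\|_{(\sqrt R)}=C_G$, (3.4) allows us to fix $R$ with the following property. Whenever the input satisfies

$$\|w\|_{(1/\sqrt R)}\le2C_G\Big|\int w\Big|,\tag{3.5}$$

the output $w^+$ satisfies

$$\Big|\int w^+\Big|\ge\rho\Big|\int w\Big|,\qquad \|w^+\|_{(\sqrt R)}\le2C_G\Big|\int w^+\Big|.$$

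After rescaling by $R$, the second inequality is (3.5) for the next interval. Start at time $t_-$ from $G_{t_-}/\|G_1\|_{L^1}$, which satisfies (3.5). After $J$ intervals the $L^1$ norm is at least $\rho^J/C_G$. Choose the least $J$ for which this exceeds $2M$, so that $J=O(\log M)$.

*Step 3: bounds.* The final time and the period are at most $e^{CJ}$. Each derivative of $V$ is bounded independently of $J$, and $\int_0^\infty\|\partial_y^lV\|_\infty\,dt\le C_lJ$. Differentiate the equation in $y$ and use (3.2) with $\ell=R^J$. Induction on $l$ gives $\|\partial_y^lw(t)\|_{(1)}\le e^{C_l'J}$. Time derivatives are bounded through the equation. Shifting the origin of time to $t_-$ completes the proof. ∎

### 3.2 Consistency with model equations

Expand the scheme as

$$\mathcal A(\bar ue+W)=\mathcal A_1W+\mathcal A_2(W,W)+\mathcal A_3(W),$$

where $\mathcal A_2$ is symmetric and bilinear, with symbol $B(\theta,\theta')$, and $\mathcal A_3$ is the Taylor remainder. By (H1), each term vanishes when $W=ve$ is a small constant. The derivative of $\mathcal A_3$ is $O(|W|^2)$. Hence, with maxima taken over the stencil,

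$$|\mathcal A_3(W)|\le C(|W|+|v|)^2\,|W-ve|.\tag{3.6}$$

For small $\theta,\theta'$, define a scalar $b(\theta,\theta')$ and a vector $s(\theta,\theta')$ by

$$B(\theta,\theta')[r(\theta),r(\theta')]=b\,r(\theta+\theta')+\big(\tau(\theta+\theta')-Z(\theta+\theta')\big)s,\qquad e^*s=0.\tag{3.7}$$

By (H3), this linear system is invertible at the origin. So $b$ and $s$ are analytic and symmetric, and they vanish at the origin. By (H2),

$$e^*B(\theta,\theta')=-\sum_k\big(e^{i(\theta_k+\theta_k')}-1\big)B^k(\theta,\theta'),$$

where $B^k$ is the symbol of the quadratic part of $F^k$, and $B^k(0,0)[e,e]=f_k''(\bar u)/2$. Applying $e^*$ to (3.7) and using $e^*Z(0)=0$ gives

$$b(\theta,-\theta)=0,\qquad b(\theta,\theta')=-\tfrac i2f''(\bar u)\cdot(\theta+\theta')+O(|\theta|^2+|\theta'|^2).\tag{3.8}$$

All these power series have real coefficients in the variables $i\theta,i\theta'$.

Fix linearly independent $\kappa,\nu\in\mathbb R^d$. A *scaling* is a triple $\gamma_1,\gamma_2,\gamma_3\in[1,q]\cap\frac12\mathbb Z$ with $2\gamma_2+1>\gamma_3$. Put

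$$\varepsilon=h^{1/(q+1)},\qquad a=\varepsilon^{\gamma_2},\qquad \mu=\varepsilon^{\gamma_3},\qquad \Theta=\varepsilon^{\gamma_1}\xi\kappa+\varepsilon\eta\nu,$$

and define $\Theta'$ in the same way from $\xi',\eta'$.

The scaling is *admissible* if the series $\mu^{-1}E(\Theta)$ and $a\mu^{-1}b(\Theta,\Theta')$ contain no negative powers of $\varepsilon$. Their terms of order $\varepsilon^0$ are then polynomials. Under the substitution $(\xi,\eta)\mapsto(-i\partial_x,-i\partial_y)$, they define a real linear differential operator $\mathfrak L$ and a real symmetric bilinear one $\mathfrak Q$. The residual of the model equation is

$$\mathcal Ru=u_t-\mathfrak Lu-\mathfrak Q(u,u).$$

Below, $\langle\cdot\rangle$ denotes the mean over one period in $(x,y)$.

**Theorem 3.3.** *Assume (H1)–(H3) and fix an admissible scaling. Let $h$ be small and $1\le P\le\Gamma\le\varepsilon^{-1/2}$. There are points $X^n_j=(n\lambda\mu,x^n_j,y^n_j)$ with the following properties, for functions of period $2\pi$ in $x$ and $2\pi P$ in $y$.*

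*(i) If $\Phi(x,y)$ is Lipschitz, then $h^d\sum_j\Phi(x^n_j,y^n_j)=\langle\Phi\rangle+O(\varepsilon\operatorname{Lip}\Phi)$.*

*(ii) If $u(t,x,y)$ is real, defined for $0\le t\le T$, and $\|u\|_{C^{2q+2}}\le\Gamma$, then there are grid functions $U^n$, for $n\lambda\mu\le T$, with*

$$U^n_j=\bar ue+a\big[u(X^n_j)e+O(\varepsilon\Gamma^2)\big],\tag{3.9}$$

$$U^{n+1}_j-S(U^n)_j=\lambda\mu a\big[\mathcal Ru(X^n_j)e+O(\varepsilon^{1/2}\Gamma^4)\big].\tag{3.10}$$

*Proof.* Let $\theta_1\in2\pi h\mathbb Z^d$ be nearest to $\varepsilon^{\gamma_1}\kappa$, and let $\theta_2\in2\pi Ph\mathbb Z^d$ be nearest to $\varepsilon\nu$. For small $h$ these vectors are linearly independent and of size $O(\varepsilon)$. Put

$$x^n_j=\theta_1\cdot(j-n\lambda c),\qquad y^n_j=\theta_2\cdot(j-n\lambda c).$$

The map $j\mapsto(\theta_1\cdot j,\theta_2\cdot j)$ is a homomorphism from the torus $(\mathbb R/N\mathbb Z)^d$ onto the period torus, so it preserves means. It varies by $O(\varepsilon)$ across a unit cell. This proves (i).

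For (ii), let $D=-i(\theta_1\partial_x+\theta_2\partial_y)$, and let $[\,\cdot\,]_q$ denote the Taylor polynomial of degree $q$. Define

$$\mathcal W=a\,[r]_q(D)u+a^2\,[s]_q(D,D')(u,u),\qquad U^n_j=\bar ue+\mathcal W(X^n_j),$$

where $D$ and $D'$ act on the first and second factor. Each $D$ contributes a factor $O(\varepsilon)$. Since $r(0)=e$ and $s(0,0)=0$, we get (3.9).

Split the time difference into the change in $t$ and the change in $(x,y)$. This gives

$$\lambda^{-1}(U^{n+1}-U^n)=\mu a\,u_te+\tau_\lambda(D)\mathcal W+O(\mu a\varepsilon\Gamma^2).$$

By (3.6) with $v=au(X^n_j)$,

$$\mathcal A(U^n)=Z(D)\mathcal W+a^2B(D,D')\big[[r]_q(D)u,[r]_q(D')u\big]+O(a^3\varepsilon\Gamma^4).$$

Here $a^3\varepsilon\le a\mu\varepsilon^{1/2}$, because $2\gamma_2+1\ge\gamma_3+\frac12$.

The operators $\tau_\lambda(D)$, $Z(D)$ and $B(D,D')$ are finite combinations of translations. Expand each by Taylor's formula to order $q$, discard terms of degree above $q$, and replace $\lambda$ by $\lambda_0$ in the coefficients. The resulting error is $O(a\varepsilon^{q+1}\Gamma^2)$. Using $(\tau-Z)r=-Er$ and (3.7), we obtain

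$$\frac{U^{n+1}-S(U^n)}{\lambda}=\mu a\,u_te-a[Er]_q(D)u-a^2[b\,r(\theta+\theta')]_q(D,D')(u,u)+O(a\mu\varepsilon^{1/2}\Gamma^4).$$

Replacing $\theta_1,\theta_2$ by $\varepsilon^{\gamma_1}\kappa,\varepsilon\nu$ in these polynomials costs $O(ah\Gamma^3)$. By admissibility, the two polynomial terms then equal $-a\mu(\mathfrak Lu+\mathfrak Q(u,u))e$, up to terms carrying at least one more factor $\varepsilon^{1/2}$. This proves (3.10). ∎

### 3.3 The lower bound

**Theorem 3.4.** *Let $d\ge2$ and $f''(\bar u)\ne0$. Suppose the scheme satisfies (H1)–(H3), is of order at least two at $\bar u$, and is not exact in some direction $\nu$ orthogonal to $f''(\bar u)$. Let $q$ be the order of vanishing of $E(\eta\nu)$ at $\eta=0$. Then there is $\alpha=\alpha(q)>0$ such that the following hold for all small $h$.*

*(a) There are grid functions $W^0,\dots,W^n$, with $n\Delta t\le h^\alpha$ and $\|W^k-\bar ue\|_\infty\le h^\alpha$, such that*

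$$\|W^n-S^n(W^0)\|_1>h^{-\alpha}\mathcal L_1(W).$$

*(b) There are grid functions $U,\tilde U$ within $h^\alpha$ of $\bar ue$ in the maximum norm, and $k$ with $k\Delta t\le h^\alpha$, such that*

$$\|S^k(\tilde U)-S^k(U)\|_1>h^{-\alpha}\|\tilde U-U\|_1.$$

*Proof.* Choose $\kappa$ with $f''(\bar u)\cdot\kappa=1$. Let $q_1$ be the order of vanishing of $\kappa\cdot\nabla E(\eta\nu)$, and let $q_2$ be that of $b(\eta\nu,\eta'\nu)$. Either may be infinite. The hypotheses and (3.8) give $3\le q<\infty$ and $q_1,q_2\ge2$. The monomials $\xi^k\eta^l$ of $E(\Theta)$ are restricted to

$$k=0,\ l\ge q;\qquad k=1,\ l\ge q_1;\qquad k=2,\ l\ge1;\qquad k\ge3.\tag{3.11}$$

We shall find an admissible scaling and an exponent $C_0=C_0(q)\ge1$ with the following property. For every large $M$ there are real periodic functions $u,\tilde u$ on $[0,T]$ and a number $\sigma\ge M^{-C_0}$ such that

$$\langle|\tilde u-u|(0)\rangle+\int_0^T\langle|\mathcal Ru|+|\mathcal R\tilde u|\rangle\,dt\le C\sigma,\qquad \langle|\tilde u-u|(T)\rangle\ge M\sigma/C,\tag{3.12}$$

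while $T$, $P$ and the $C^{2q+2}$ norms of $u,\tilde u$ are at most $M^{C_0}$. There are three cases.

*Case 1: $q_1>q/2$ and $q_2>q/2$.* Take $(\gamma_1,\gamma_2,\gamma_3)=(q/2,q/2,q)$. By (3.8) and (3.11), this scaling is admissible and

$$\mathcal Ru=u_t+uu_x-\beta\partial_y^qu,\qquad \beta\in\mathbb R\setminus\{0\}.$$

After rescaling $\nu$ we may assume $|\beta|=1$. If $\beta\partial_y^q=-L$ with $q$ even, use Theorem 3.2. Otherwise use Theorem 3.1. Either way we have an amplifier with $V_t=\beta\partial_y^qV$. Extend $w$ periodically and put

$$u=V,\qquad \tilde u=V+\delta\operatorname{Re}(e^{ix}w).$$

Then $\mathcal Ru=0$, and

$$\mathcal R\tilde u=\delta\operatorname{Re}\big(e^{ix}(w_t+iVw-\beta\partial_y^qw)\big)+O(\delta^2\|w\|_\infty^2).$$

Moreover $\langle|\operatorname{Re}(e^{ix}w)|\rangle=\|w\|_{L^1}/(\pi^2P)$, with the norm taken over one period. If $\delta$ is a sufficiently high negative power of $M$, then (3.12) holds with $\sigma=\delta/P$.

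*Case 2: $q_1\le q/2$.* Take $(\gamma_1,\gamma_2,\gamma_3)=(q_1-\frac12,\,q,\,2q_1-\frac12)$. By (3.11), this scaling is admissible and

$$\mathcal Ru=u_t-\beta'\partial_x\partial_y^{q_1}u,\qquad \beta'\in\mathbb R\setminus\{0\}.$$

On functions $e^{ix}w$ the model is (3.1) with $V=0$, $p=q_1$ and $\beta=i\beta'$. The symbol $\beta(i\eta)^p$ is imaginary for even $p$, and is real and odd in $\eta$ for odd $p$. So Theorem 3.1 applies. The functions $u=0$ and $\tilde u=\operatorname{Re}(e^{ix}w)$ satisfy (3.12) with $\sigma=1/P$.

*Case 3: $q_2\le q/2$.* Take $(\gamma_1,\gamma_2,\gamma_3)=(q,\,q_2-\frac12,\,2q_2-\frac12)$. This scaling is admissible, $\mathfrak L=0$, and

$$\mathfrak Q(u,v)=\sum_{l=0}^{q_2}\beta_l\,\partial_y^{q_2-l}u\;\partial_y^lv,\qquad \beta_l=\beta_{q_2-l}.$$

Let $p$ be the largest index with $\beta_p\ne0$. By symmetry $p\ge q_2/2$. If $p=1$, then $\mathfrak Q(u,u)=\beta_1u_y^2$, which contradicts $b(\theta,-\theta)=0$. Hence $p\ge2$.

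Apply Theorem 3.1 with $\beta=(-1)^{\lfloor p/2\rfloor}$, and call the resulting parameters $T_1,P_1$. Replacing $w$ by its real or imaginary part, we may assume that it is real, with $\|w(T_1)\|_{L^1}\ge M/2$. Fix a smooth $2\pi$-periodic $v(y)$ with $2\beta_p\partial_y^{q_2-p}v=\beta$ on $[-1,1]$. For $\Lambda\ge P_1+T_1$, put $T=T_1\Lambda^{-p}$, $P=1$, $\delta=\Lambda^{-p-1/2}$, and

$$u=v+t\,\mathfrak Q(v,v),\qquad \tilde u=u+\delta\,w(\Lambda^pt,\Lambda y)\quad(|y|\le\pi).$$

Then $\mathcal Ru=O(t)$, and

$$\mathcal R\tilde u-\mathcal Ru=\delta\Lambda^p\Big[(w_t-\beta\partial_y^pw)(\Lambda^pt,\Lambda y)+O\big(M^C(\Lambda^{-1}+\delta\Lambda^{q_2-p})\big)\Big].$$

The bracket is supported in $|y|\le P_1/\Lambda$, and $\delta\Lambda^{q_2-p}\le\Lambda^{-1/2}$. Put $\sigma=\delta/\Lambda$. Since $p\ge2$,

$$\int_0^T\langle|\mathcal Ru|\rangle\,dt\le CT_1^2\Lambda^{-2p}\le CT_1^2\Lambda^{-1/2}\sigma.$$

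So (3.12) holds when $\Lambda$ is a sufficiently high power of $M$.

*Transfer to the scheme.* Choose $M$ so that $\Gamma:=M^{C_0}=\varepsilon^{-1/12}$. Then $\varepsilon^{1/2}\Gamma^5=\Gamma^{-1}\le\sigma$. Let $U^k,\tilde U^k$ be the sequences given by Theorem 3.3, for $0\le k\le n=\lfloor T/(\lambda\mu)\rfloor$.

Use Theorem 3.3(i) for the sums over cells. The sum over time levels is a Riemann sum with step $\lambda\mu=O(\varepsilon)$. From (3.9), (3.10) and (3.12) we get, for small $h$,

$$\|\tilde U^0-U^0\|_1+\mathcal L_1(U)+\mathcal L_1(\tilde U)\le Ca\sigma,\qquad \|\tilde U^n-U^n\|_1\ge Ma\sigma/C.$$

In particular $n\ge1$. Now replace $\tilde U^0$ by $U^0$. Near $\bar ue$ the map $S$ is Lipschitz in ℓ¹, uniformly in $h$, so we still have $\mathcal L_1(\tilde U)\le Ca\sigma$. Both sequences now start from $U^0$. By the triangle inequality, one of them, call it $W$, satisfies

$$\|W^n-S^n(W^0)\|_1\ge Ma\sigma/(2C),\qquad \mathcal L_1(W)\le Ca\sigma.$$

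Also $\|W^k-\bar ue\|_\infty\le Ca\Gamma\le C\varepsilon^{11/12}$ and $n\Delta t\le hT/\mu\le\varepsilon^{11/12}$. Put $\alpha=1/(24C_0(q+1))$, so that $M=h^{-2\alpha}$. This proves (a).

For (b), write

$$W^n-S^n(W^0)=\sum_{l<n}\big[S^{n-l-1}(W^{l+1})-S^{n-l-1}(S(W^l))\big].$$

By (a), some summand has norm greater than $h^{-\alpha}\|W^{l+1}-S(W^l)\|_1$. Take $\tilde U=W^{l+1}$ and $U=S(W^l)$. Both lie within $C\varepsilon^{11/12}$ of $\bar ue$. ∎

**Remark 3.5.** Interpolate the sequence $S^k(\tilde U)$ of part (b) by networks, and regard $U$ as the prescribed initial data. The residual vanishes identically, yet the initial error is amplified by more than $h^{-\alpha}$. So (1.1) has no uniform constant, whichever norm is used for the residual. Part (a) gives the same conclusion when the initial data are imposed exactly and the residual is measured in ℓ¹. The theorem does not exclude an estimate that both imposes the initial data exactly and uses the stronger ℓ² loss. Nor does it assert divergence for fixed initial data.

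**Remark 3.6.** Unlike contractivity, uniform stability is unaffected by passing to an equivalent distance. Under the hypotheses of Theorem 3.4, no distance on grid functions that is equivalent to ℓ¹ uniformly in $h$ makes $S$ Lipschitz with constant $1+C\Delta t$.

## 4 Examples

### 4.1 Linear conservation law

The hypothesis $f''(\bar u)\ne0$ cannot be omitted. Consider a scalar linear scheme in one dimension whose amplification factor satisfies $|g(\theta)|<1$ for $0<|\theta|\le\pi$ and

$$g(\theta)=\exp\big(ia_1\theta-a_2\theta^q+o(\theta^q)\big),$$

with $a_1$ real, $a_2>0$ and $q$ even. Thomée [17] proved that its powers are uniformly bounded in $\ell^\infty$, or equivalently in ℓ¹.

Cubic interpolation at Courant number $1/2$ has the weights $(-1,9,9,-1)/16$ and

$$g(\theta)=e^{-i\theta/2}\,\frac{3\cos(\theta/2)-\cos^3(\theta/2)}2=\exp\Big(-\frac{i\theta}2-\frac{3\theta^4}{128}+O(\theta^6)\Big).$$

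Apply this scheme in each coordinate direction. The result is a dissipative third-order scheme for $u_t+\sum_ku_{x_k}=0$ that satisfies (1.1) with $K$ independent of $h$.

### 4.2 Burgers' equation

Let $f_k(u)=u^2/2$ for $k=1,\dots,d$, and let $\bar u>0$. Use the piecewise linear DG method with the upwind or Godunov flux, and the forward Euler step with $\Delta t=h^2$. This is the multidimensional form of the second-order scheme in [3].

Near $\bar u$ both fluxes equal $f_k(u^-)$, so (H1) and (H2) hold. The eigenvalues of $Z(0)$ are $0$ and $-6c_1,\dots,-6c_d$, so (H3) holds. Write $r=(1,r_1,\dots,r_d)$ and $\delta_k=1-e^{-i\theta_k}$. The eigenvalue equations are

$$z=-\sum_kc_k\delta_k(1+r_k),\qquad \Big(z+3c_k(2-\delta_k)+\sum_{l\ne k}c_l\delta_l\Big)r_k=3c_k\delta_k.$$

Expanding in $\theta$ gives

$$E(\theta)=-\frac1{72}\sum_kc_k\theta_k^4-\frac1{24}\sum_{k\ne l}c_l\theta_k^2\theta_l^2+O(|\theta|^5).$$

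Theorem 3.4 applies with $\nu=(1,-1,0,\dots,0)$ and $q=4$. So, in every dimension $d\ge2$, the passage from piecewise constant to piecewise linear elements raises the stability constant from $1$ to more than $h^{-\alpha}$.

The same conclusion holds after adding a bound-preserving limiter that is inactive in a fixed neighborhood of $\bar ue$. It also holds for WENO schemes with a fixed regularization parameter and a smooth flux splitting, provided the fully discrete linearization is dissipative and of order at least two.

### 4.3 Genuinely multidimensional fluxes

The non-exactness hypothesis excludes, for example, a one-dimensional scheme applied line by line to the flux $(u^2/2,0)$. For a flux such as $(u^2/2,u^3/3)$ it is not needed.

**Theorem 4.1.** *Let $\lambda$ be fixed, and suppose $f''$ and $f'''$ are linearly independent on an open interval $I$. Suppose the scheme satisfies (H1)–(H3) and is of order at least two at every state in $I$. Then the conclusions of Theorem 3.4 hold at some $\bar u\in I$.*

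*Proof.* Suppose the scheme is exact in a direction $\nu$ at a state $u$. Then

$$\det\big(e^{-i\lambda f'(u)\cdot\theta}\,\mathrm{Id}-\mathrm{Id}-\lambda Z(\theta)\big)=0\qquad\text{for }\theta=\eta\nu\text{ and small }\eta.$$

The determinant is $e^{-im\lambda f'(u)\cdot\theta}$ plus a linear combination of the functions $e^{-ik\lambda f'(u)\cdot\theta+il\cdot\theta}$. Here $0\le k<m$, and $l$ lies in a finite subset of $\mathbb Z^d$ determined by the stencil and by $m$. Exponentials in $\eta$ with distinct frequencies are linearly independent. Hence $(\lambda f'(u)+\varpi)\cdot\nu=0$ for some $\varpi=l/(m-k)$. These vectors $\varpi$ form a finite set $\Pi$ that does not depend on $u$.

Now suppose that, at every $u\in I$, the scheme is exact in every direction orthogonal to $f''(u)$. A vector space is not a finite union of proper subspaces. So, for each $u$, some $\lambda f'(u)+\varpi$ with $\varpi\in\Pi$ is a multiple of $f''(u)$.

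This covers $I$ by finitely many relatively closed sets, one for each $\varpi$, and one of them contains an interval. On that interval $\lambda f'+\varpi=gf''$ for a $C^1$ function $g$. Differentiating gives

$$\lambda f''=g'f''+gf'''.$$

Linear independence forces both $g\equiv0$ and $g'\equiv\lambda$, a contradiction. So the hypotheses of Theorem 3.4 hold at some state. ∎

## 5 Conclusions

For nonlinear conservation laws in two or more dimensions, the ℓ¹ stability estimate behind the D2GM stops at first order within the class of schemes satisfying (H1)–(H3). The only possible exceptions are schemes that are exact in all directions orthogonal to $f''$, and Theorem 4.1 removes these for genuinely multidimensional fluxes at a fixed mesh ratio. The obstruction appears in smooth solutions arbitrarily close to a constant. A convergence theory for a smooth high-order D2GM must therefore use another norm, restrict the data, or accept a constant that grows with refinement.

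The exponent $\alpha$ given by the proof is small, and we have not determined its best value. The proof needs a transverse direction and smoothness at constant states. It therefore says nothing about one-dimensional schemes or about limiters of minmod type.
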